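\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Semidefinite Communities: How Many Dimensions a Universal\\ Graph Autoencoder Needs to Decode Valid Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
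\maketitle

\begin{abstract}
We study how many communities the PieClam autoencoder of Zilberg and Levie needs in order to reconstruct every graph up to log cut distance $\epsilon$. Put $\delta=\epsilon/\log(1/\epsilon)$. They showed that $O(\delta^{-2})$ communities suffice if the decoder may output negative edge probabilities, and that $\exp(O(\delta^{-2}))$ suffice in a cone of non-negativity, where all probabilities are valid. We introduce an explicit convex cone of non-negativity, defined by semidefinite constraints, in which $\exp(O(\delta^{-1/2}))$ communities suffice. We also prove that every cone requires $\exp(\Omega(\delta^{-2/5}))$ communities, even if it is chosen after seeing the graph. Both results are special cases of bounds that depend on the edge density $\rho$. The upper bound is $(2/\rho)^{O(\sqrt{\rho/\delta})}$ for $\rho\geq\delta$, and for $10^4\delta\leq\rho\leq\delta^{1/5}$ it is optimal among all cones up to one logarithmic factor in the exponent. In particular, polynomially many communities suffice if and only if $\rho=O(\delta)$.
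\end{abstract}

\section{Introduction}

A graph autoencoder places the nodes of a graph in a code space and recovers the probability of each edge from the positions of its endpoints. In community affiliation models such as BigClam \cite{YL}, the coordinates of a node measure its membership in overlapping communities. Zilberg and Levie \cite{ZL} added exclusive communities, whose members repel each other, and obtained the models IeClam and PieClam. Their main theoretical result is that these models are \emph{universal}: a number of communities depending only on $\epsilon$ is enough to approximate every graph, of any size, up to log cut distance $\epsilon$. Throughout the paper we write
\[
\delta=\frac{\epsilon}{\log(1/\epsilon)},\qquad 0<\epsilon\leq\tfrac12 .
\]

Their result has two versions. With unconstrained features, $O(\delta^{-2})$ communities suffice \cite[Theorem 10]{ZL}, but the decoded numbers may be negative, and then they do not define a random graph. To obtain a probabilistic model, one confines the features to a \emph{cone of non-negativity}. For one such cone, the pairwise cone, they prove the bound $\exp(O(\delta^{-2}))$ \cite[Theorem 11]{ZL}. They call this bound pessimistic and point out that other cones are possible. This leaves the question of what valid probabilities cost in the best cone.

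\paragraph{Our Contribution.}
We keep the decoder and the distance of \cite{ZL}, and replace the pairwise cone by its matrix analogue, the \emph{semidefinite cone}. In Theorem \ref{thm:upper} we prove universality in this cone with
\[
\exp\big(O(\delta^{-1/2})\big)\quad\text{communities, in place of}\quad\exp\big(O(\delta^{-2})\big).
\]
The proof does not partition the nodes. It builds the approximation from squares of Chebyshev polynomials, and it controls the error in a spectral norm that is stronger than the cut norm (Theorem \ref{thm:spectral}).

In Theorem \ref{thm:lower} we show that no cone does much better. There are explicit bipartite graphs for which every encoding with valid probabilities needs $\exp(\Omega(\delta^{-2/5}))$ communities. Hence the negative values in \cite[Theorem 10]{ZL} cannot be removed at polynomial cost.

Both theorems take the edge density into account. For dense graphs they leave a gap between the exponents $2/5$ and $1/2$. For graphs of density at most $\delta^{\gamma}$, with $1/5\leq\gamma<1$, the exponents agree, and the optimal number of communities is $\exp(\delta^{-(1-\gamma)/2+o(1)})$ (Corollary \ref{cor}).

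The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:related} discusses related work and the origins of the tools we use.

\section{Community Affiliation Models in a Cone}

We first recall the model of \cite{ZL}, and then define the new code space.

\subsection{Notations}

We write $[N]=\{1,\ldots,N\}$, and $\mb X_{n,m}$ for the entries of a matrix $\mb X$. Logarithms are natural unless a base is shown. We put $\ip{\mb X}{\mb Y}=\sum_{n,m}\mb X_{n,m}\mb Y_{n,m}$. The operator, Frobenius and nuclear norms are denoted by $\|\cdot\|_\op$, $\|\cdot\|_\Fr$ and $\|\cdot\|_*$, and are not normalized. Recall that $|\ip{\mb X}{\mb Y}|\leq\|\mb X\|_\op\|\mb Y\|_*$. The relation $\mb X\preceq\mb Y$ means that $\mb Y-\mb X$ is positive semidefinite, while \emph{non-negative} always refers to entries.

A \emph{graph} is a symmetric matrix $\mb A\in[0,1]^{N\times N}$. It is \emph{unweighted} if its entries are $0$ or $1$. Its degrees are $\deg(n)=\sum_m\mb A_{n,m}$, and its \emph{density} is $N^{-2}\sum_n\deg(n)$.

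\subsection{Inclusive and Exclusive Communities}

IeClam with $C$ communities of each type assigns to node $n$ an affiliation feature $\mb f_n=(\mb t_n,\mb s_n)\in\R^{2C}$, with inclusive part $\mb t_n$ and exclusive part $\mb s_n$. With $\mb L={\rm diag}(1,\ldots,1,-1,\ldots,-1)$, the decoder is
\begin{equation}\label{eq:decoder}
\mb M_{n,m}=\mb f_n^\top\mb L\mb f_m=\mb t_n^\top\mb t_m-\mb s_n^\top\mb s_m,
\qquad \mb P_{n,m}=1-e^{-\mb M_{n,m}} .
\end{equation}
We call $\mb M$ the \emph{intensity matrix}. Its rank is at most $2C$, and $\mb P$ is a matrix of probabilities exactly when $\mb M$ is non-negative. PieClam adds a prior on the features and has the same decoder, so all of our results apply to both models.

\begin{definition}[\cite{ZL}]
A set $\mathcal C\subset\R^{2C}$ is a \emph{cone of non-negativity} if $\mb f^\top\mb L\mb g\geq0$ whenever $\mb f,\mb g\in\mathcal C$.
\end{definition}

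The example used in \cite{ZL} is the \emph{pairwise cone}, given by the inequalities $-t^c\leq s^c\leq t^c$ for $c\in[C]$.

\subsection{The Semidefinite Cone}

Let $C=k(k+1)/2$. Identify $\R^C$ isometrically with the space of symmetric $k\times k$ matrices, so that a feature is a pair $(\mb T,\mb S)$ of such matrices.

\begin{definition}
The \emph{semidefinite cone} of order $k$ is
\[
\mathcal S_k=\{(\mb T,\mb S):\ -\mb T\preceq\mb S\preceq\mb T\}\subset\R^{2C}.
\]
\end{definition}

Equivalently, $\mb U=\mb T+\mb S$ and $\mb V=\mb T-\mb S$ are positive semidefinite. For two features we have
\begin{equation}\label{eq:UV}
\ip{\mb T}{\mb T'}-\ip{\mb S}{\mb S'}=\tfrac12\big(\ip{\mb U}{\mb V'}+\ip{\mb V}{\mb U'}\big)\geq0,
\end{equation}
so $\mathcal S_k$ is a cone of non-negativity.

\begin{remark}
The cone $\mathcal S_k$ is closed and convex, and its diagonal elements form the pairwise cone in $\R^{2k}$. One projects onto $\mathcal S_k$ by setting the negative eigenvalues of $\mb U$ and $\mb V$ to zero. The likelihood and its gradient are those of IeClam.
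\end{remark}

\section{Universality in Cones of Non-negativity}

In this section we define the optimal number of communities, and bound it first from below and then from above.

\subsection{Log Cut Distance}

The \emph{cut norm} of $\mb X\in\R^{N\times N}$ is
\[
\|\mb X\|_\square=\frac1{N^2}\max_{\mathcal U,\mathcal V\subset[N]}\Big|\sum_{n\in\mathcal U}\sum_{m\in\mathcal V}\mb X_{n,m}\Big| .
\]
Splitting vectors into positive and negative parts gives
\begin{equation}\label{eq:cut}
|\mb u^\top\mb X\mb v|\leq4N^2\|\mb X\|_\square\qquad\text{for all }\mb u,\mb v\in[-1,1]^N .
\end{equation}
The following is \cite[Definition 7]{ZL}, written in terms of intensities.

\begin{definition}
For a graph $\mb A$ and $0<d\leq1$, let $\tilde{\mb A}_d$ have entries $-\log(1-(1-d)\mb A_{n,m})$. The \emph{log cut distance} between the decoded matrix $\mb P$ of \eqref{eq:decoder} and $\mb A$ is
\[
D_\square(\mb P\|\mb A)=\inf_{0<d\leq1}\big(d+\|\mb M-\tilde{\mb A}_d\|_\square\big).
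\]
\end{definition}

\subsection{The Optimal Number of Communities}

\begin{definition}
For $0<\rho\leq1$, let $C^*(\epsilon,\rho)$ be the least $C$ for which some cone of non-negativity $\mathcal C\subset\R^{2C}$ has the following property. Every graph $\mb A$ of density at most $\rho$, on any number of nodes, has features in $\mathcal C$ with $D_\square(\mb P\|\mb A)<\epsilon$.
\end{definition}

The choice $\rho=1$ is universality in the sense of \cite{ZL}, whose bound reads $\log C^*(\epsilon,1)=O(\delta^{-2})$. Our bounds are expressed through
\[
\lambda=\rho/\delta .
\]
For an unweighted graph $\tilde{\mb A}_\epsilon=\log(1/\epsilon)\mb A$. So at density $\rho$, the number $1/\lambda$ is the tolerance $\epsilon$ divided by the cut norm of the target $\tilde{\mb A}_\epsilon$. It plays the role of a relative error.

\subsection{No Cone of Polynomial Dimension is Universal}

The next theorem assumes only that the decoded probabilities are valid. It therefore covers all cones, including those that depend on the graph.

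\begin{theorem}\label{thm:lower}
Let $10^4\delta\leq\rho\leq\delta^{1/5}$. There is an unweighted bipartite graph $\mb A$ of density at most $\rho$ with the following property. If features in $\R^{2C}$ satisfy $\mb P_{n,m}\geq0$ for all $n\neq m$ and $D_\square(\mb P\|\mb A)<\epsilon$, then
\[
C\ \geq\ \frac16\Big(\frac1\rho\Big)^{\sqrt\lambda/(1000\log\lambda)} .
\]
In particular, for $\delta\leq10^{-5}$, the choice $\rho=\delta^{1/5}$ gives $C^*(\epsilon,1)\geq\frac16\exp(\delta^{-2/5}/4000)$.
\end{theorem}

The edges of this graph are the pairs on which certain integer-valued matrices of low rank vanish. A non-negative approximation must put most of its mass where these integers are zero, and hence even. But their parities form matrices of very small operator norm, with which a matrix of low rank cannot correlate. The proof is in Appendix \ref{app:lower}.

\subsection{Universality in the Semidefinite Cone}

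We now state the main result.

\begin{theorem}\label{thm:upper}
Let $\delta\leq\rho\leq1$. There is $k$, depending only on $\epsilon$ and $\rho$, with
\[
C=\frac{k(k+1)}2\ \leq\ \Big(\frac2\rho\Big)^{420\sqrt\lambda},
\]
such that every graph $\mb A$ of density at most $\rho$ has features in $\mathcal S_k\subset\R^{2C}$ with $D_\square(\mb P\|\mb A)<\epsilon$. In particular, IeClam and PieClam are universal autoencoders with code space $\mathcal S_k$ and
\[
C\leq2^{420\sqrt{\log(1/\epsilon)/\epsilon}} .
\]
\end{theorem}

We have not optimized the constants. Theorem \ref{thm:upper} follows from a regularity lemma with non-negative approximants, which holds in a degree-normalized spectral norm.

\begin{theorem}\label{thm:spectral}
For $\eta,\rho\in(0,1]$ there is an integer $k\leq(2/\rho)^{66/\sqrt\eta}$ with the following property. Let $\mb A$ be a graph on $N$ nodes of density at most $\rho$, and let $\bD$ be diagonal with $\bD_{n,n}=\deg(n)+\rho N$. Then there are features in $\mathcal S_k$ whose intensity matrix satisfies
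\[
\|\bD^{-1/2}(\mb M-\mb A)\bD^{-1/2}\|_\op\leq\eta,
\qquad\text{and hence}\qquad\|\mb M-\mb A\|_\square\leq2\eta\rho .
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:upper}. Together with Theorem \ref{thm:lower} they give the following (see Appendix \ref{app:cor}).

\begin{corollary}\label{cor}
There are absolute constants $c,c'>0$ such that the following hold as $\epsilon\to0$.
\begin{enumerate}
\item $c\,\delta^{-2/5}\leq\log C^*(\epsilon,1)\leq c'\delta^{-1/2}$.
\item For each fixed $\gamma\in[1/5,1)$,
\[
c\,\delta^{-(1-\gamma)/2}\leq\log C^*(\epsilon,\delta^\gamma)\leq c'\delta^{-(1-\gamma)/2}\log(1/\delta).
\]
\item For any function $\rho=\rho(\epsilon)\in(0,1]$, the number $C^*(\epsilon,\rho)$ is bounded by a power of $1/\epsilon$ if and only if $\rho=O(\delta)$.
\end{enumerate}
\end{corollary}

The square root in Theorem \ref{thm:upper} relies on a feature of the decoder \eqref{eq:decoder}: intensities must be non-negative, but they may be very large. Our construction can thus produce probabilities very close to $1$. The next claim, proved in Appendix \ref{app:cap}, shows that any construction with this rate must do so.

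\begin{claim}\label{claim:cap}
Let $\delta\leq2^{-8}$. There is an unweighted bipartite graph $\mb A$ such that, for every $\kappa>0$, any features in $\R^{2C}$ with $0\leq\mb P_{n,m}\leq1-\epsilon^\kappa$ for all $n\neq m$ and $D_\square(\mb P\|\mb A)<\epsilon$ satisfy $\log_2(32C)\geq2^{-13}/(\kappa\delta)$.
\end{claim}

\section{Conclusion}

Passing from the pairwise cone to the semidefinite cone lowers the exponent in the universality theorem of \cite{ZL} from $\delta^{-2}$ to $\delta^{-1/2}$, with the same decoder and with valid probabilities. Stretched exponential growth is necessary in every cone. For densities between $10^4\delta$ and $\delta^{1/5}$, the semidefinite cone is optimal up to a factor $O(\log\lambda)$ in the exponent.

Our analysis has two limitations. First, it does not determine the exponent for dense graphs, which lies between $2/5$ and $1/2$. Second, like the theorems of \cite{ZL}, it concerns what the decoder can express. We do not show that maximizing the likelihood finds the features that we construct.

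\begin{thebibliography}{99}\small
\bibitem{Bar} A. Barvinok. Approximations of convex bodies by polytopes and by projections of spectrahedra. arXiv:1204.0471, 2012.
\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{BV} G. Bodwin and S. Vempala. A unified view of graph regularity via matrix decompositions. arXiv:1911.11868.
\bibitem{CF} D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. \emph{Geom. Funct. Anal.} 22, 2012.
\bibitem{DKTZ} I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467, 2020.
\bibitem{ICG} B. Finkelshtein, \.I. \.I. Ceylan, M. Bronstein and R. Levie. Learning on large graphs using intersecting communities. \emph{NeurIPS}, 2024.
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Linear vs.\ semidefinite extended formulations: exponential separation and strong lower bounds. \emph{STOC}, 2012.
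\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{KT} V. Kanade and J. Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
\bibitem{IBG} J. Kouchly, B. Finkelshtein, M. Bronstein and R. Levie. Efficient learning on large graphs using a densifying regularity lemma. arXiv:2504.18273, 2025.
\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{LS} T. Lee and A. Shraibman. An approximation algorithm for approximation rank. \emph{CCC}, 2009.
\bibitem{Raz} A. A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.} 67, 2003.
\bibitem{She} A. A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.} 40, 2011.
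\bibitem{SZ} Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.} 9, 2009.
\bibitem{TTV} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{YL} J. Yang and J. Leskovec. Overlapping community detection at scale: a nonnegative matrix factorization approach. \emph{WSDM}, 2013.
\bibitem{ZL} D. Zilberg and R. Levie. PieClam: a universal graph autoencoder based on overlapping inclusive and exclusive communities. \emph{ICML}, PMLR 267:80629--80661, 2025. Statement numbers refer to arXiv:2409.11618 (September 2024).
\end{thebibliography}

\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof That No Cone of Polynomial Dimension is Universal}\label{app:lower}

We first pass from the log cut distance to the cut norm. Suppose that $\mb A$ is unweighted and $D_\square(\mb P\|\mb A)<\epsilon$. Then some $d<\epsilon$ satisfies $\|\mb M-\log(1/d)\mb A\|_\square<\epsilon$. Hence
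\begin{equation}\label{eq:reduce}
\|\mb M/R-\mb A\|_\square<\delta\qquad\text{for some }R>\log(1/\epsilon).
\end{equation}

Define $\sigma:\mathbb Z_4\to\{\pm1\}$ by $\sigma(0)=\sigma(1)=1$ and $\sigma(2)=\sigma(3)=-1$. The circulant matrix $(\sigma(x-y))_{x,y\in\mathbb Z_4}$ has eigenvalues $0,0,2\pm2i$, so its operator norm is $4\cdot2^{-1/2}$. It is also a sum of two outer products of vectors with entries in $[-1,1]$:
\begin{equation}\label{eq:gadget}
\sigma(x-y)=\sum_{j\in\{0,1\}}\big(1_{x=j}-1_{x=j+2}\big)\,\sigma(j-y).
\end{equation}

Fix an integer $b\geq1$ and an even integer $h\geq2$. Let $\Omega=\mathbb Z_4^{b\times h}$ and $N=|\Omega|$. For $i\in[b]$ and $x,y\in\Omega$, define the integers
\[
Q_i(x,y)=\frac12\sum_{j=1}^h\sigma(x_{i,j}-y_{i,j}).
\]
We view functions on $\Omega\times\Omega$ as $N\times N$ matrices; products of such functions are pointwise. Let $\mb B$ be the indicator of $Q_1=\cdots=Q_b=0$. If one of $x,y$ is fixed and the other is uniform, the $bh$ signs are independent and unbiased. So every row and column of $\mb B$ sums to $\rho_0N$, where
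\begin{equation}\label{eq:rho0}
\rho_0=\Big(2^{-h}\binom h{h/2}\Big)^b\geq(2h)^{-b/2}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\eta=1/(300h^2)$. If $\mb X\in\R^{\Omega\times\Omega}$ is non-negative, has rank at most $K$, and satisfies $\|\mb X-\mb B\|_\square\leq\eta\rho_0$, then $3K\geq e^{bh/20}$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing heavy rows and columns.}
Let $\mathcal U$ be the set of rows of $\mb X$ whose sum exceeds $2\rho_0N$, and let $\mu$ be the sum of all entries in these rows. Testing on $\mathcal U\times\Omega$ gives
\[
\mu/2\leq\mu-\rho_0N|\mathcal U|\leq\eta\rho_0N^2 .
\]
The same holds for columns. Let $\mb X'$ be obtained by setting all these rows and columns to zero. This removes total mass at most $4\eta\rho_0N^2$ and does not increase the rank. Thus
\[
\|\mb X'-\mb B\|_\square\leq5\eta\rho_0,\qquad \Sigma:=\sum_{x,y}\mb X'_{x,y}\geq(1-5\eta)\rho_0N^2 .
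\]
The matrix $\mb X'$ is non-negative with row and column sums at most $2\rho_0N$. Therefore $\|\mb X'\|_\op\leq2\rho_0N$ and $\|\mb X'\|_*\leq2K\rho_0N$. Let $\E$ denote expectation under the probability distribution $\mb X'/\Sigma$ on $\Omega\times\Omega$.

\emph{Step 2: each $Q_i$ is usually even.}
By \eqref{eq:gadget}, $4Q_i^2$ is a sum of $4h^2$ outer products of vectors in $[-1,1]^\Omega$. Also $\ip{Q_i^2}{\mb B}=0$. By \eqref{eq:cut} and $\eta\leq1/1200$,
\[
\E\,Q_i^2=\frac{\ip{Q_i^2}{\mb X'-\mb B}}{\Sigma}\leq\frac{20h^2\eta}{1-5\eta}\leq\frac1{14}.
\]
Hence $\chi_i=(-1)^{Q_i}$ equals $-1$ with probability at most $1/14$. Jensen's inequality gives
\begin{equation}\label{eq:riesz}
\E\prod_{i=1}^b\Big(1+\frac{\chi_i}2\Big)=\Big(\frac32\Big)^b\,\E\,3^{-|\{i:\ \chi_i=-1\}|}\geq\Big(\frac32\cdot3^{-1/14}\Big)^b .
\end{equation}

\emph{Step 3: parities have small correlation with $\mb X'$.}
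We have $\chi_i=(-1)^{h/2}\prod_j\sigma(x_{i,j}-y_{i,j})$. So for $I\subset[b]$, the matrix $\chi_I=\prod_{i\in I}\chi_i$ is, up to sign, a tensor product of $h|I|$ copies of $(\sigma(x-y))$ and $h(b-|I|)$ copies of the $4\times4$ all-ones matrix. Thus $\|\chi_I\|_\op=2^{-h|I|/2}N$, and
\[
|\E\chi_I|\leq\|\chi_I\|_\op\|\mb X'\|_*/\Sigma\leq3K\,2^{-h|I|/2}.
\]
Since $|\E\chi_I|\leq1$ and $2/h\leq1$, it follows that $|\E\chi_I|\leq|\E\chi_I|^{2/h}\leq(3K)^{2/h}2^{-|I|}$. Expanding the product,
\[
\E\prod_{i=1}^b\Big(1+\frac{\chi_i}2\Big)=\sum_{I\subset[b]}2^{-|I|}\,\E\chi_I\leq(3K)^{2/h}\Big(\frac54\Big)^b .
\]
Comparing with \eqref{eq:riesz}, we obtain $(3K)^{2/h}\geq(\frac65\cdot3^{-1/14})^b\geq e^{b/10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The assumptions say that $\lambda\geq10^4$ and $\rho\leq\lambda^{-1/4}$. Let $h$ be the largest even integer with $2400h^2\leq\lambda$, and let $b=\lfloor4\log(1/\rho)/\log\lambda\rfloor$. Then $h\geq2$ and $b\geq1$, and consequently
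\[
h\geq\frac{\sqrt\lambda}{100},\qquad b\geq\frac{2\log(1/\rho)}{\log\lambda}.
\]
Since $2h\leq\sqrt\lambda$, inequality \eqref{eq:rho0} gives $\rho_0\geq\lambda^{-b/4}\geq\rho$.

Put $s=\lceil\sqrt{2\rho_0/\rho}\,\rceil\geq2$, so that $s^2\leq8\rho_0/\rho$. Let $\mb A$ be the bipartite graph between two copies of $\Omega$ with biadjacency matrix $\mb B$, together with $(s-2)N$ isolated nodes. Its density is $2\rho_0/s^2\leq\rho$.

Given features as in the theorem, take $R$ from \eqref{eq:reduce}, and let $\mb X$ be the block of $\mb M/R$ between the two copies of $\Omega$. It is non-negative and has rank at most $2C$. Accounting for the normalization of the cut norm,
\[
\|\mb X-\mb B\|_\square\leq s^2\delta\leq\frac{8\rho_0}\lambda\leq\frac{\rho_0}{300h^2}.
\]
Lemma \ref{lem:rank} now gives $\log(6C)\geq bh/20\geq\sqrt\lambda\log(1/\rho)/(1000\log\lambda)$.

For the last statement, $\rho=\delta^{1/5}$ gives $\lambda=\delta^{-4/5}$ and $\log(1/\rho)/\log\lambda=1/4$.
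\end{proof}

\subsection{Proof of Universality in the Semidefinite Cone}\label{app:upper}

We first show that any single linear test of the error can be passed by a matrix of squared inner products of vectors with bounded norms. We then average such matrices to pass all tests at once, and finally reduce the dimension of the vectors.

Fix $\eta,\rho\in(0,1]$, and set
\[
\theta=\eta/2,\qquad\Lambda=(2/\rho)^{5/\sqrt\theta}.
\]

\begin{lemma}\label{lem:poly}
There is a real polynomial $g(x)=\sum_ig_ix^i$ with $\sum_i|g_i|\leq\Lambda$ such that
\begin{equation}\label{eq:poly}
x\big(g(x)^2-a\big)\leq\theta(a+\rho)\qquad\text{for all }x\in[-1,1],\ a\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ be the least odd integer with $\ell\geq2\log(2/\rho)/\sqrt\theta$. Since $3\log2>2$, we have $\ell\leq\log\Lambda$. The Chebyshev polynomial $T_\ell$ is odd, so $T_\ell(y)=y\,q(y^2)$ for a polynomial $q$. Put $g=\sqrt{\theta\rho}\,q$.

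All roots of $q$ are positive, so its coefficients alternate in sign. Using $|T_\ell(\sqrt{-1}\,\sinh u)|=\sinh(\ell u)$ for $u\geq0$, we get, for $y>0$,
\begin{equation}\label{eq:sinh}
\sum_i|g_i|y^i=|g(-y)|=\sqrt{\theta\rho/y}\;\sinh\big(\ell\arsinh\sqrt y\big).
\end{equation}
At $y=1$ this gives $\sum_i|g_i|\leq e^\ell\leq\Lambda$. By concavity $\arsinh\sqrt\theta\geq\frac34\sqrt\theta$, so at $y=\theta$ it gives
\[
|g(-\theta)|\geq\sqrt\rho\,\sinh\big(\tfrac32\log(2/\rho)\big)\geq1 .
\]
The left side of \eqref{eq:sinh} is non-decreasing in $y$. Hence $g(x)^2\geq1$ for all $x\leq-\theta$.

We check \eqref{eq:poly} in three ranges. For $x\leq-\theta$, the left side is at most $0$. For $-\theta\leq x\leq0$, it is at most $-xa\leq\theta a$. For $0\leq x\leq1$, it is at most $xg(x)^2=\theta\rho\,T_\ell(\sqrt x)^2\leq\theta\rho$.
\end{proof}

Now fix $\mb A$ and $\bD$ as in Theorem \ref{thm:spectral}, and write $\widehat{\mb X}=\bD^{-1/2}\mb X\bD^{-1/2}$. Note that
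\begin{equation}\label{eq:hat}
\|\widehat{\mb X}\|_\Fr\leq\frac{\|\mb X\|_\Fr}{\rho N}.
\end{equation}

\begin{lemma}\label{lem:test}
For every symmetric $\mb H\in\R^{N\times N}$ there are vectors $\mb u_n,\mb v_n$ ($n\in[N]$) in a finite-dimensional Euclidean space, with $\|\mb u_n\|^2,\|\mb v_n\|^2\leq\Lambda$, such that the matrix $\mb G_{n,m}=(\mb u_n^\top\mb v_m)^2$ is symmetric and
\[
\ip{\mb H}{\widehat{\mb G}-\widehat{\mb A}}\leq\theta\|\mb H\|_* .
\]
\end{lemma}

\begin{proof}
By the spectral theorem, $\mb H=\mb Y\mb J\mb Y^\top$, where $\mb J$ is diagonal with entries $\pm1$ and $\|\mb Y\|_\Fr^2=\|\mb H\|_*$. Write row $n$ of $\bD^{-1/2}\mb Y$ as $w_n\mb z_n^\top$, with $w_n\geq0$ and $\mb z_n$ a unit vector. Put $x_{n,m}=\mb z_n^\top\mb J\mb z_m\in[-1,1]$. Then
\[
\widehat{\mb H}_{n,m}=w_nw_mx_{n,m},\qquad\sum_nw_n^2\bD_{n,n}=\|\mb H\|_* .
\]
With $g$ from Lemma \ref{lem:poly}, define
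\[
\mb u_n=\bigoplus_i\sqrt{|g_i|}\;\mb z_n^{\otimes i},\qquad
\mb v_n=\bigoplus_i{\rm sign}(g_i)\sqrt{|g_i|}\;(\mb J\mb z_n)^{\otimes i}.
\]
Their squared norms equal $\sum_i|g_i|\leq\Lambda$, and $\mb u_n^\top\mb v_m=g(x_{n,m})$, which is symmetric in $n,m$. By \eqref{eq:poly} and $2w_nw_m\leq w_n^2+w_m^2$,
\begin{align*}
\ip{\mb H}{\widehat{\mb G}-\widehat{\mb A}}
&=\sum_{n,m}w_nw_m\,x_{n,m}\big(g(x_{n,m})^2-\mb A_{n,m}\big)\\
&\leq\theta\sum_{n,m}w_nw_m(\mb A_{n,m}+\rho)
\leq\theta\sum_nw_n^2\big(\deg(n)+\rho N\big)=\theta\|\mb H\|_* .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Set
\[
\beta=\Lambda^2/\rho,\qquad r=\lceil34\beta/\eta\rceil,\qquad k=r^3 .
\]
To bound $k$, let $L=\log(2/\rho)/\sqrt\eta$. Then
\[
\log r\leq\log35+2\log\Lambda+\log(1/\rho)+\log(1/\eta)\leq(5.2+14.2+1+1.1)L\leq22L,
\]
so $k\leq(2/\rho)^{66/\sqrt\eta}$.

\emph{Step 1: passing all tests.}
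This step is Blackwell's approachability argument \cite{Bla}. Start with $\mb H_0=\mb Z_0=0$. For $j=1,\ldots,r^2$, apply Lemma \ref{lem:test} to $\mb H_{j-1}$, obtaining a matrix $\mb G_j$ and vectors $\mb u_{j,n},\mb v_{j,n}$. Put
\[
\mb E_j=\widehat{\mb G}_j-\widehat{\mb A},\qquad\bar{\mb E}_j=\frac1j\sum_{i\leq j}\mb E_i .
\]
Let $\mb Z_j$ be obtained by clipping the eigenvalues of $\bar{\mb E}_j$ to $[-\theta,\theta]$, and let $\mb H_j=\bar{\mb E}_j-\mb Z_j$.

The entries of $\mb G_j-\mb A$ are at most $\Lambda^2$ in absolute value. By \eqref{eq:hat}, $\|\mb E_j\|_\Fr\leq\beta$, and therefore $\|\mb Z_j\|_\Fr\leq\beta$. By construction $\ip{\mb H_j}{\mb Z_j}=\theta\|\mb H_j\|_*$, so Lemma \ref{lem:test} gives $\ip{\mb H_j}{\mb E_{j+1}-\mb Z_j}\leq0$. Among symmetric matrices of operator norm at most $\theta$, the matrix $\mb Z_{j+1}$ is the nearest to $\bar{\mb E}_{j+1}$ in Frobenius norm. Hence, for $0\leq j<r^2$,
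\begin{align*}
(j+1)^2\|\mb H_{j+1}\|_\Fr^2&\leq(j+1)^2\|\bar{\mb E}_{j+1}-\mb Z_j\|_\Fr^2\\
&=\|j\mb H_j+\mb E_{j+1}-\mb Z_j\|_\Fr^2\leq j^2\|\mb H_j\|_\Fr^2+4\beta^2 .
\end{align*}
Summing over $j$ yields $\|\mb H_{r^2}\|_\Fr\leq2\beta/r$. So the symmetric matrix $\mb G=r^{-2}\sum_j\mb G_j$ satisfies
\begin{equation}\label{eq:step1}
\|\widehat{\mb G}-\widehat{\mb A}\|_\op=\|\mb Z_{r^2}+\mb H_{r^2}\|_\op\leq\theta+2\beta/r .
\end{equation}

\emph{Step 2: reducing the dimension.}
Let $\bG$ be a matrix with $r$ rows and independent centered Gaussian entries of variance $1/r$. For fixed $\mb u,\mb v$ with squared norms at most $\Lambda$, the variable $W=(\bG\mb u)^\top\bG\mb v$ is the average of $r$ independent copies of $(\boldsymbol\xi^\top\mb u)(\boldsymbol\xi^\top\mb v)$, where $\boldsymbol\xi$ is a standard Gaussian vector. Therefore
\[
0\leq\E W^2-(\mb u^\top\mb v)^2=\frac{\|\mb u\|^2\|\mb v\|^2+(\mb u^\top\mb v)^2}r\leq\frac{2\Lambda^2}r,
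\qquad\E W^4\leq105\Lambda^4 .
\]
The last bound follows from the Jensen and Cauchy--Schwarz inequalities, since the eighth Gaussian moment is $105$.

Take independent matrices $\bG_1,\ldots,\bG_{r^2}$ of this kind. Put $\mb u'_{j,n}=\bG_j\mb u_{j,n}$ and $\mb v'_{j,n}=\bG_j\mb v_{j,n}$, which lie in $\R^r$, and let
\[
\mb G'_{n,m}=\frac1{r^2}\sum_{j=1}^{r^2}\big((\mb u'_{j,n})^\top\mb v'_{j,m}\big)^2 .
\]
Adding the squared bias and the variance, $\E(\mb G'_{n,m}-\mb G_{n,m})^2\leq(4+105)\Lambda^4/r^2$. By Markov's inequality, with probability at least $1/2$,
\[
\|\mb G'-\mb G\|_\Fr\leq15N\Lambda^2/r .
\]
Fix such an outcome, and let $\mb M=\frac12(\mb G'+\mb G'^\top)$. Since $\mb G$ is symmetric, the same bound holds for $\|\mb M-\mb G\|_\Fr$. By \eqref{eq:hat} and \eqref{eq:step1},
\[
\|\widehat{\mb M}-\widehat{\mb A}\|_\op\leq\theta+17\beta/r\leq\eta .
\]

\emph{Step 3: the features.}
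Define block diagonal positive semidefinite matrices of order $k=r^3$ by
\[
\mb U_n=\frac1r\bigoplus_{j=1}^{r^2}\mb u'_{j,n}(\mb u'_{j,n})^\top,\qquad
\mb V_n=\frac1r\bigoplus_{j=1}^{r^2}\mb v'_{j,n}(\mb v'_{j,n})^\top .
\]
Then $\ip{\mb U_n}{\mb V_m}=\mb G'_{n,m}$. The features $\mb f_n=\frac12(\mb U_n+\mb V_n,\ \mb U_n-\mb V_n)$ lie in $\mathcal S_k$, and by \eqref{eq:UV} their intensity matrix is $\mb M$.

Finally, ${\rm tr}\,\bD\leq2\rho N^2$. So for all $\mb x,\mb y\in\{0,1\}^N$,
\[
|\mb x^\top(\mb M-\mb A)\mb y|\leq\eta\,\|\bD^{1/2}\mb x\|\,\|\bD^{1/2}\mb y\|\leq2\eta\rho N^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $d=\epsilon/2$ and $R=\log(1/d)\leq2\log(1/\epsilon)$. By convexity, $0\leq-\log(1-(1-d)a)\leq Ra$ for $a\in[0,1]$. Hence $\tilde{\mb A}_d/R$ is a graph of density at most $\rho$. Apply Theorem \ref{thm:spectral} to it with $\eta=1/(10\lambda)$, and multiply the resulting features by $\sqrt R$. They remain in $\mathcal S_k$, and
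\[
D_\square(\mb P\|\mb A)\leq\frac\epsilon2+2\eta\rho R=\frac\epsilon2+\frac{\delta R}5\leq\frac{9\epsilon}{10}.
\]
Moreover, $C\leq k^2\leq(2/\rho)^{132\sqrt{10\lambda}}\leq(2/\rho)^{420\sqrt\lambda}$.
\end{proof}

\begin{remark}
The proof gives a randomized encoder. The tensors in Lemma \ref{lem:test} need not be formed: their inner products are explicit polynomials in $\mb z_n^\top\mb z_m$ and $x_{n,m}$, and Step 2 works with any vectors in $\R^{2N}$ that have the same Gram matrix. The encoder thus uses $O(r^2)$ eigendecompositions of order at most $2N$, and a number of further real operations and Gaussian samples that is polynomial in $N$ and $k$.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

Item 1 is contained in Theorems \ref{thm:lower} and \ref{thm:upper}. For Item 2, substitute $\lambda=\delta^{-(1-\gamma)}$ in both theorems, and note that $\log(1/\rho)/\log\lambda=\gamma/(1-\gamma)\geq1/4$.

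For Item 3 we use that $C^*$ is non-decreasing in $\rho$, and that $\log(1/\delta)\sim\log(1/\epsilon)$. If $\rho=O(\delta)$, Theorem \ref{thm:upper} at density $\max(\rho,\delta)$ gives $C^*\leq(2/\delta)^{O(1)}$. Otherwise $\rho/\delta\to\infty$ along some sequence $\epsilon\to0$. Along it, $\rho'=\min(\rho,\delta^{1/5})$ satisfies $\lambda'=\rho'/\delta\to\infty$. Theorem \ref{thm:lower} at density $\rho'$ then gives
\[
\frac{\log(6C^*(\epsilon,\rho))}{\log(1/\delta)}\geq\frac{\sqrt{\lambda'}}{5000\log\lambda'}\longrightarrow\infty ,
\]
which completes the proof. \qed

\subsection{Proof That Large Intensities Are Necessary}\label{app:cap}

\begin{proof}[Proof of Claim \ref{claim:cap}]
Let $h=\lfloor(256\delta)^{-2}\rfloor$, so that $1/(512\delta)\leq\sqrt h\leq1/(256\delta)$. Let $\Omega=\mathbb Z_4^h$ and $N=|\Omega|$. With $\sigma$ from Appendix \ref{app:lower}, define matrices $\mb Y_0,\ldots,\mb Y_h$ by
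\[
\prod_{i=1}^h\big(1+t\,\sigma(x_i-y_i)\big)=\sum_{j=0}^ht^j(\mb Y_j)_{x,y}.
\]
Since $\sigma$ has mean zero, the $\binom hj$ products that make up $\mb Y_j$ are convolution operators with disjoint Fourier supports. Hence $\|\mb Y_j\|_\op=2^{-j/2}N$.

Let $\mb B$ be the indicator of the positive entries of $\mb Y_1$, and let $\mb A$ be the bipartite graph on $2N$ nodes with biadjacency matrix $\mb B$. Given features as in the claim, take $R$ from \eqref{eq:reduce}, and let $\mb X$ be the block of $\mb M/R$ between the two sides. It has entries in $[0,\kappa]$ and rank at most $K=2C$, and $\|\mb X-\mb B\|_\square\leq4\delta$. Consider the polynomial
\[
F(t)=\sum_jc_jt^j,\qquad c_j=N^{-2}\ip{\mb Y_j}{\mb X}.
\]

By H\"older's inequality, a sum of $h$ independent signs has expected absolute value at least $\sqrt{h/3}$. So $N^{-2}\ip{\mb Y_1}{\mb B}\geq\sqrt h/4$. By \eqref{eq:gadget} and \eqref{eq:cut},
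\[
c_1\geq\sqrt h/4-32h\delta\geq\sqrt h/8 .
\]

On the other hand, for $|t|\leq1$ the product defining the $\mb Y_j$ is non-negative with average $1$, so $|F(t)|\leq\kappa$. Also $\|\mb X\|_*\leq\sqrt K\|\mb X\|_\Fr\leq\kappa\sqrt KN$, so $|c_j|\leq\kappa\sqrt K\,2^{-j/2}$. With $\ell=\lceil\log_2K\rceil+3$, this gives $\sum_{j>\ell}|c_j|\leq\kappa$. The truncation of $F$ to degree $\ell$ is therefore bounded by $2\kappa$ on $[-1,1]$. Bernstein's inequality states that $|p'(0)|\leq\ell\max_{[-1,1]}|p|$ for every polynomial $p$ of degree at most $\ell$. Thus $c_1\leq2\kappa\ell$, and
\[
\log_2(32C)\geq\ell\geq\frac{\sqrt h}{16\kappa}\geq\frac{2^{-13}}{\kappa\delta}.\qedhere
\]
\end{proof}

\section{Extended Related Work}\label{app:related}

\subsection{Weak Regularity}

The model, the cones of non-negativity, the log cut distance and its reduction to the cut norm are all due to Zilberg and Levie \cite{ZL}. Their two theorems rest on two forms of the weak regularity lemma of Frieze and Kannan \cite{FK}. The partition form preserves non-negativity, but weakly regular partitions of accuracy $\delta$ can require $2^{\Omega(\delta^{-2})}$ classes \cite{CF}. The form with overlapping blocks has polynomial rank. It is developed, also for sparse graphs, in \cite{BV,ICG,IBG}, but its blocks carry signs, so the approximant can have negative entries. Trevisan, Tulsiani and Vadhan \cite{TTV} keep the approximant in $[0,1]$ by non-linear truncation. Truncation does not preserve rank, so it is not available to the decoder \eqref{eq:decoder}, and our lower bounds do not apply to decoders that use it.

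\subsection{Semidefinite Factorizations and Polynomials}

By \eqref{eq:UV}, features in $\mathcal S_k$ are symmetrized positive semidefinite factorizations in the sense of \cite{FMPTW,GPT}. Those works also contain the observation that the entrywise square of a matrix of low rank has such a factorization. The closest approximation result we know is due to Barvinok \cite[Theorem 5.1]{Bar}. He squares a polynomial to approximate a matrix with entries in $[0,1]$, entrywise, by a factorization whose size is a power of the rank of that matrix. The size in Theorem \ref{thm:spectral} depends on neither the rank nor the number of nodes. Approximation by low-degree squares against a family of tests also appears in \cite{LRS}, as a tool for lower bounds.

The square-root saving from one-sided Chebyshev approximation is familiar in learning theory \cite{KT}, where squared Chebyshev polynomials also serve as non-negative reweightings \cite{DKTZ}. Lemma \ref{lem:poly} is a variant of these constructions. Combining entrywise polynomials with random projections to bound rank is standard; see \cite{LS}.

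\subsection{Lower Bounds on Approximate Rank}

Composing a function with a small sign matrix, so that parities get small operator norm, is the idea of the pattern matrix and block composition methods \cite{She,SZ}. The reduction to a univariate polynomial in Claim \ref{claim:cap} is in the spirit of \cite{Raz}. Those methods concern entrywise approximation. In the cut norm every graph has a signed approximant of polynomial rank, so a further constraint must enter the argument. In Lemma \ref{lem:rank} this constraint is non-negativity, which lets a single quadratic test in each block control a parity.

\end{document}
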